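\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Square-Root Law of Distributed Multi-User Secret Sharing with Correlated, Locally Decodable Secrets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed multi-user secret sharing (DMUSS) when the secrets are correlated. A master node fills one-bit storage nodes. Each user reads a fixed set of nodes, chosen by the designer, and must learn its own secret and nothing more. Suppose that without privacy the secrets can be stored in $s$ bits, with each secret determined by a constant number of fixed positions. We show that they can then be stored with perfect privacy in $s+O(\sqrt s)$ bits, for any correlation and any number of non-colluding users. If each user may read only $t$ nodes, where $t$ exceeds a constant, $s+O(s/t+\sqrt s)$ bits suffice.

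These bounds are optimal in the worst case. Consider $K$ binary secrets of joint entropy $\Omega(K)$ whose covariances are bounded away from zero on the edges of a bounded-degree graph. We prove that every perfectly private scheme exceeds the entropy by $\Omega(K/t+\sqrt K)$ bits if the graph is an expander, and by $\Omega(K/t^3+K^{1/4})$ bits if it is merely connected. We also prove a dichotomy for users who request the bits of an $s$-bit file and the values of a fixed function on all tuples of distinct positions. Privacy costs $O(\log s)$ bits if the function is linear up to relabeling its values, and $\Theta(\sqrt s)$ bits otherwise.
\end{abstract}

\section{Introduction}
A secret sharing scheme \cite{blakley,shamir} encodes a message into shares so that prescribed sets of shares determine it and other sets reveal nothing. In distributed multi-user secret sharing (DMUSS), introduced by Soleymani and Mahdavifar \cite{sm}, there are many messages and the shares are placed in passive storage nodes. Each user has permission to read some of the nodes, and these permissions alone must give it its own secret and protect the others. The basic question is how much storage this protection costs.

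For independent secrets the question is well understood. When each secret is protected individually, \cite{sm} designs access structures with no storage overhead, and Khalesi, Mirmohseni and Maddah-Ali \cite{kmm} find the capacity region of every access structure. Wu, Liu and Kang \cite{wlk} find the capacity region under perfect privacy, where the other users' secrets are protected jointly. They take independent shares and design the decoding functions. They also observe that their privacy condition can hold only if the secrets are independent.

Secrets are often correlated, for example when they are answers to queries on one database. The appropriate condition is then that a user learns nothing beyond what its own secret implies. Data, Prabhakaran and Prabhakaran \cite{dpp} used this condition to bound share sizes in a three-party network. When the access structure may be designed, the problem is that of compression with private local decoding, studied by Chandar, Tchamkerten and Vatedka. They showed that every rate above entropy is achievable for memoryless sources \cite{ctv24,ctv25}, and recently for stationary ergodic sources \cite{ctv26}. The last paper also exhibits a rate penalty for non-ergodic examples. It leaves open the performance at finite length and the tradeoff between rate and the number of bits read.

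In this paper we determine the worst-case cost of privacy, up to a constant factor, for all secrets that are locally decodable without privacy. Any $s$-bit representation in which each secret depends on a constant number of fixed positions can be made perfectly private with $O(\sqrt s)$ extra bits. No stationarity or other probabilistic assumption is needed. With access sets of size at most $t$, for $t$ above a constant, the cost is $O(s/t+\sqrt s)$. A matching converse holds for all binary secrets of linear entropy that are correlated along a bounded-degree expander, and for every nonlinear query function applied to all tuples of a file whose bits are also requested. Correlation along any connected bounded-degree graph already forces a polynomial cost, although there our bounds do not match.

The main new idea is in the converse. We attach to each decoder a profile, which records how its variance is spread over the nodes. Wherever the shares look independent, privacy forces correlated users to have almost the same profile. But a node with few readers appears in few profiles, so the profiles must change as we move through the graph. This change has to be paid for by dependence among the shares. Conditioning on heavily read nodes is a standard step for succinct data structures \cite{pv}. Privacy has been expressed through operator identities in two-party secure simulation \cite{kmn,snir}, and our dichotomy uses a form of the residual function attack \cite{hlp}.

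In the achievability proof we store the representation under a short reusable key and add a few tags to each group of about $\sqrt s$ bits. The ingredients are garbling \cite{fkn,aik} and the inner product technique of Gay, Kerenidis and Wee \cite{gkw}. Attaching a short key to a masked input follows the computational construction in \cite{aikw}. The extension to colluding users adapts \cite{gvw}.

Section II gives the system model and Section III the main result. Sections IV and V contain the converse and achievability proofs. Section VI treats stationary sources, and Section VII concludes.

\section{System Model}
There are a master node, $N$ storage nodes and $K$ users. Write $[K]=\{1,\ldots,K\}$. The secrets $W=(W_1,\ldots,W_K)$ lie in a set $\mathcal W\subseteq\Sigma^K$, where $\Sigma$ is finite. Node $n$ stores one bit $Y_n$, and a larger node is modeled by several nodes with the same readers. For $S\subseteq[K]$ let $A_S=\bigcup_{k\in S}A_k$, where $A_k$ is the set of nodes read by user $k$. Logarithms are to base two.

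\begin{Definition}[DMUSS Scheme]
A scheme for $\mathcal W$ consists of fixed access sets $A_k\subseteq[N]$, a randomized encoder that maps $W\in\mathcal W$ to $Y\in\{0,1\}^N$, and decoders $D_k:\{0,1\}^{A_k}\to\Sigma$ such that $D_k(Y_{A_k})=W_k$ always. It is \emph{$T$-private} if, for every $S\subseteq[K]$ with $|S|\le T$, the distribution of $Y_{A_S}$ given $W$ depends only on $W_S$. It is \emph{perfectly private} if it is $1$-private.
\end{Definition}

For any distribution of $W$ on $\mathcal W$, a $T$-private scheme satisfies
\begin{align}\label{privacy}
I(W;Y_{A_S}\mid W_S)=0,\qquad |S|\le T.
\end{align}
For independent secrets and $T=1$ this is the condition of \cite{wlk}. As in \cite{sm}, the access sets are part of the design. Users hold no keys, so all the randomness they need is counted in $N$.

Let $N^*(t)$ be the least $N$ of a perfectly private scheme with $|A_k|\le t$ for all $k$, and let $N^*=N^*(\infty)$. We compare these quantities with storage that need not be private.

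\begin{Definition}[Local Representation]
An $\ell$-local representation of $\mathcal W$ of length $s$ consists of a map $W\mapsto x\in\{0,1\}^s$, fixed tuples $I_k\in[s]^\ell$, and functions $g_k:\{0,1\}^\ell\to\Sigma$ such that $W_k=g_k(x_{I_k})$ for all $W\in\mathcal W$ and $k\in[K]$.
\end{Definition}

\begin{Definition}[Correlation Graph]
Let $W$ be a random element of $\{0,1\}^K$, $K\ge2$. Let $\rho,h>0$ and $\gamma\in[0,1]$. A $(\rho,\Delta,h,\gamma)$-correlation graph for $W$ is a graph on $[K]$ of maximum degree at most $\Delta$ such that
\begin{enumerate}
\item $|\Cov(W_j,W_k)|\ge\rho$ for every edge $jk$;
\item at least $h|S|^{1-\gamma}$ edges leave every set $S$ with $1\le|S|\le K/2$.
\end{enumerate}
\end{Definition}

Expanders have $\gamma=0$, and every connected graph satisfies the second condition with $h=\gamma=1$. Nothing is assumed about non-adjacent secrets.

\section{Main Result}
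\begin{Theorem}\label{th:ach}
For every $\ell$ there is a constant $c_\ell$ such that the following holds for every $K$ and every $\mathcal W$ with an $\ell$-local representation of length $s\ge2$.
\begin{enumerate}
\item For every integer $1\le B\le\sqrt s$, there is a perfectly private scheme with
\begin{align}
N\le s+c_\ell\,s/B,\qquad \max_k|A_k|\le c_\ell B.
\end{align}
\item For every $T\ge1$, there is a $T$-private scheme with $N\le s+c_\ell T^5\sqrt s\,(\log s)^{c_\ell}$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{th:conv}
Let $W\in\{0,1\}^K$ have entropy $H(W)\ge\alpha K>0$ and a $(\rho,\Delta,h,\gamma)$-correlation graph. There is $c>0$, depending only on $\alpha,\rho,\Delta,h$, such that every $T$-private scheme with $1\le T\le K$ and access sets of size at most $t$ satisfies
\begin{align}
N-H(W)&\ge cK/t^{1+2\gamma}-1,\label{conv1}\\
N-H(W)&\ge cT\,(K/T)^{1/(2+2\gamma)}-T.\label{conv2}
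\end{align}
\end{Theorem}

Taking $B=\min\{\lfloor t/c_\ell\rfloor,\lfloor\sqrt s\rfloor\}$ and $T=1$, the two theorems meet when $\gamma=0$.

\begin{Corollary}[Square-Root Law]\label{cor:law}
Fix $\ell,\alpha,\rho,\Delta,h$. Let $W\in\{0,1\}^K$ have entropy at least $\alpha K$, a $(\rho,\Delta,h,0)$-correlation graph, and an $\ell$-local representation of length $H(W)+O(\sqrt K)$. Then, as $K\to\infty$ and uniformly in $t\ge c_\ell$,
\begin{align}
N^*(t)=H(W)+\Theta\big(K/t+\sqrt K\big).
\end{align}
\end{Corollary}

For an example, put independent uniform bits $x_i$ on the $s$ vertices of a cubic expander. There is a user for each vertex, with secret $x_i$, and for each edge $ij$, with secret $x_ix_j$. Then $K=5s/2$, $H(W)=s$ and $\Cov(x_i,x_ix_j)=1/8$. The subdivided graph is again an expander. Thus $s$ bits suffice without privacy, while $N^*=s+\Theta(\sqrt s)$.

The next theorem identifies the queries that incur this cost. Fix $g:\{0,1\}^\ell\to\Sigma$. In the \emph{$g$-query problem} the file $x\in\{0,1\}^s$ is arbitrary. There is a user with secret $x_i$ for each $i\in[s]$, and a user with secret $g(x_I)$ for each tuple $I$ of $\ell$ distinct positions. Call $g$ \emph{linear} if its nonempty level sets are the cosets of a subspace of $\F_2^\ell$.

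\begin{Theorem}[Dichotomy]\label{th:dich}
Consider the $g$-query problem as $s\to\infty$. If $g$ is linear, then $N^*=s+O(\log s)$. Otherwise $N^*(t)=s+\Theta(s/t+\sqrt s)$, uniformly in $t\ge c_\ell$.
\end{Theorem}

We make two remarks before the proofs.

\begin{Remark}\normalfont
By Theorem \ref{th:ach}, privacy costs nothing in rate for any sequence of sources: every rate attained by $\ell$-local representations, with $\ell$ fixed, is attained privately. The bound does not depend on the number of users. For instance, one string of $s+O(\sqrt s)$ bits serves every function of every $\ell$ positions of a file, through read permissions alone.
\end{Remark}

\begin{Remark}\normalfont
The converses apply to all access structures and to nonlinear schemes. Independent uniform bits can be stored privately with no redundancy, one per node. By Theorem \ref{th:conv}, a fixed nonzero covariance between consecutive bits raises the redundancy to $\Omega(K^{1/4})$, as long as the entropy remains linear.
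\end{Remark}

\section{The Converse Proof}
Fix a $T$-private scheme and a distribution of $W$. Put $r=N-H(W)$, and let $P$ be the distribution of $Y$. We may assume that $t=\max_k|A_k|$. We regard each $D_k$ as a function on all of $\{0,1\}^N$ that depends only on the coordinates in $A_k$.

\subsection{Two building blocks}
The first is the set-difference bound of \cite{wlk}, written for correlated secrets.

\begin{Lemma}\label{lem:diff}
If $|S|\le T$, then $|A_S|\le r+H(W_S)$.
\end{Lemma}
\begin{IEEEproof}
By correctness and \eqref{privacy}, $H(W)-H(W_S)=H(W\mid Y_{A_S})\le N-|A_S|$.
\end{IEEEproof}

The second says that small redundancy makes the lightly read shares look independent. Given $Z\subseteq[N]$, let $Q$ be the distribution in which $Y_Z$ is distributed as under $P$, and the other nodes are uniform bits independent of each other and of $Y_Z$. For $C\subseteq[N]$, define the Hellinger distance between the marginals on $C\cup Z$ by
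\begin{align}
\eta(C)=\big\|\sqrt{P_{C\cup Z}}-\sqrt{Q_{C\cup Z}}\big\|_2.
\end{align}
The total variation distance between these marginals is at most $\eta(C)$, and their relative entropy $D(P_{C\cup Z}\|Q_{C\cup Z})$ is at least $\eta(C)^2$.

\begin{Lemma}\label{lem:indep}
If a random set $C$ contains each node outside $Z$ with probability at most $p$, then $\E\,\eta(C)^2\le pr$.
\end{Lemma}
\begin{IEEEproof}
For $n\notin Z$ let $d_n=1-H(Y_n\mid Y_Z,Y_1,\ldots,Y_{n-1})\ge0$. By the chain rule,
\begin{align*}
\eta(C)^2\le|C\setminus Z|-H(Y_{C\setminus Z}\mid Y_Z)\le\sum_{n\in C\setminus Z}d_n.
\end{align*}
Moreover $\sum_{n\notin Z}d_n=N-|Z|-H(Y\mid Y_Z)\le N-H(Y)\le r$, because $Y$ determines $W$. Now take expectations.
\end{IEEEproof}

\subsection{The profile of a decoder}
In this subsection the secrets are binary and nonconstant. Inner products and norms of functions are those of $L^2(Q)$. Every real function of $y$ has an expansion
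\begin{align*}
f(y)=\sum_{V\subseteq[N]\setminus Z}\hat f_V(y_Z)\,(-1)^{\sum_{n\in V}y_n}.
\end{align*}
For $n\notin Z$, let $\Pi_nf$ be the sum of the terms with $V\ne\emptyset$ and $\min V=n$. The $\Pi_n$ are mutually orthogonal projections, and
\begin{align}\label{sumpi}
\sum_{n\notin Z}\Pi_nf=f-\E_Q[f\mid Y_Z].
\end{align}
If $f$ depends only on $y_A$, then so does $\Pi_nf$, and $\Pi_nf=0$ for $n\notin A$. In particular, user $k$ can evaluate $\Pi_nD_k$ from its own shares.

Let $\sigma_k^2=\Var(W_k)$. The \emph{profile} of user $k$ is the nonnegative vector
\begin{align}
\nu_k(n)=\|\Pi_nD_k\|^2/\sigma_k^2,\qquad n\notin Z.
\end{align}
It is supported on $A_k\setminus Z$.

\begin{Lemma}[Profile Bound]\label{lem:profile}
For any two users $j,k$ of a perfectly private scheme,
\begin{align}
|\Cov(W_j,W_k)|\cdot\|\nu_j-\nu_k\|_1\le6\,\eta(A_j\cup A_k).
\end{align}
\end{Lemma}
\begin{IEEEproof}
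Write $\beta=\Cov(W_j,W_k)$ and $\eta=\eta(A_j\cup A_k)$. Since $W_k$ is binary, $\E[W_j\mid W_k]=a+\beta W_k/\sigma_k^2$ for a constant $a$. Put
\begin{align*}
\Phi=D_j-a-\beta D_k/\sigma_k^2,\qquad \theta=\E_Q[\Phi\mid Y_{A_k}].
\end{align*}
Both values of $a+\beta D_k/\sigma_k^2$ are probabilities, so $|\Phi|\le1$ and $|\theta|\le1$. Privacy of user $k$ gives $\E_P[\Phi\mid Y_{A_k}]=0$, and hence $\E_P[\Phi\theta]=0$. Summing over the values of the nodes in $A_j\cup A_k\cup Z$, we get
\begin{align}
\|\theta\|^2&=\E_Q[\Phi\theta]-\E_P[\Phi\theta]\nonumber\\
&\le\sum\big|\sqrt Q-\sqrt P\big|\Big(2\sqrt Q+\big|\sqrt Q-\sqrt P\big|\Big)|\theta|
\le2\eta\|\theta\|+\eta^2.\label{theta}
\end{align}
Therefore $\|\theta\|\le3\eta$.

Choose $\varepsilon_n\in\{-1,1\}$ with $\varepsilon_n(\nu_j(n)-\nu_k(n))\ge0$, and put $\Pi=\sum_n\varepsilon_n\Pi_n$. This is a self-adjoint contraction that annihilates constants. The function $\Pi D_k$ depends only on $y_{A_k}$ and has norm at most one. Thus $|\langle\Phi,\Pi D_k\rangle|=|\langle\theta,\Pi D_k\rangle|\le3\eta$, that is,
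\begin{align}\label{half}
\Big|\langle D_j,\Pi D_k\rangle-\beta\sum_n\varepsilon_n\nu_k(n)\Big|\le3\eta.
\end{align}
Privacy of user $j$ gives \eqref{half} with $j$ and $k$ exchanged and the same signs. Since $\langle D_j,\Pi D_k\rangle=\langle D_k,\Pi D_j\rangle$, the lemma follows from the triangle inequality.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:conv}}
\begin{Lemma}\label{lem:core}
Under the assumptions of Theorem \ref{th:conv}, let $1\le M\le K/2$, and let $Z$ be the set of nodes with more than $M$ readers. If $|Z|\le\alpha K/2$, then $r\ge c_0K/M^{1+2\gamma}$, where $c_0>0$ depends only on $\alpha,\rho,\Delta,h$.
\end{Lemma}
\begin{IEEEproof}
For an edge $jk$ let $\eta_{jk}=\eta(A_j\cup A_k)$, and let $\Xi=\sum_{jk}\eta_{jk}$, summed over the edges. A node outside $Z$ lies in $A_j\cup A_k$ for at most $M\Delta$ edges. Lemma \ref{lem:indep}, applied to a uniform edge, gives $\sum_{jk}\eta_{jk}^2\le M\Delta r$. By Cauchy--Schwarz,
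\begin{align}\label{xi}
\Xi\le\Delta\sqrt{KMr}.
\end{align}

We first show that the profiles have large total mass. Let $v_k=\E_P\Var(W_k\mid Y_Z)$. The binary entropy of $p$ is at most $2\sqrt{p(1-p)}$, so
\begin{align*}
\alpha K/2\le H(W\mid Y_Z)\le\sum_kH(W_k\mid Y_Z)\le2\sum_k\sqrt{v_k}.
\end{align*}
Hence $\sum_kv_k\ge\alpha^2K/16$. The function $(D_k-\E_Q[D_k\mid Y_Z])^2$ takes values in $[0,1]$ and depends only on $A_k\cup Z$. Its mean under $P$ is at least $v_k$. By \eqref{sumpi}, its mean under $Q$ is $\sigma_k^2\|\nu_k\|_1$. As $\sigma_k^2\le1/4$, we obtain $\|\nu_k\|_1\ge4(v_k-\eta_{jk})$ for any neighbor $j$ of $k$. Every vertex has a neighbor, and so
\begin{align}\label{mass}
\sum_k\|\nu_k\|_1\ge\alpha^2K/4-8\Xi.
\end{align}

Next we show that the profiles must vary. Fix $n\notin Z$. For $u>0$, the set $S_u=\{k:\nu_k(n)>u\}$ has at most $M$ elements, so at least $hM^{-\gamma}|S_u|$ edges leave it. Integrating over $u$ gives
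\begin{align*}
\sum_{jk}|\nu_j(n)-\nu_k(n)|\ge hM^{-\gamma}\sum_k\nu_k(n).
\end{align*}
Sum over $n$ and apply Lemma \ref{lem:profile}:
\begin{align}\label{vary}
\sum_k\|\nu_k\|_1\le\frac{6M^\gamma}{h\rho}\,\Xi.
\end{align}
Together, \eqref{xi}--\eqref{vary} give
\begin{align*}
\alpha^2K/4\le\Big(8+\frac6{h\rho}\Big)M^\gamma\Delta\sqrt{KMr},
\end{align*}
which is the claim.
\end{IEEEproof}

To prove \eqref{conv1}, take $M=2t/\alpha$. Counting incidences between users and nodes gives $|Z|\le Kt/M=\alpha K/2$. If $M\le K/2$, Lemma \ref{lem:core} applies. Otherwise Lemma \ref{lem:diff} gives $r+1\ge t>\alpha K/4$, which also implies \eqref{conv1}.

To prove \eqref{conv2}, take $M=4(r+T)/(\alpha T)$. If $M>K/(2T)$, then $r+T>\alpha K/8$ and we are done. Otherwise draw $T$ users independently and uniformly. They read any given node of $Z$ with probability at least $1-\exp(-TM/K)\ge TM/(2K)$. By Lemma \ref{lem:diff} they read at most $r+T$ nodes, so
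\begin{align*}
|Z|\le\frac{2K(r+T)}{TM}=\alpha K/2.
\end{align*}
Lemma \ref{lem:core} now gives $\alpha TM/4\ge r\ge c_0K/M^{1+2\gamma}$. Solving for $M$ and using $r+T=\alpha TM/4$ proves \eqref{conv2}.

\begin{Remark}\normalfont
For $\gamma=0$ and $T=1$, the bounds survive a small constant leakage. Suppose only that $I(W;Y_{A_k}\mid W_k)\le\epsilon$ for all $k$. Lemma \ref{lem:diff} acquires an additive $\epsilon$. Pinsker's inequality gives $|\E_P[\Phi\theta]|\le\sqrt\epsilon\,(\|\theta\|+\eta)$, so the final bound in \eqref{theta} holds with $\eta+\sqrt\epsilon$ in place of $\eta$. This adds at most $\Delta K\sqrt\epsilon$ to $\Xi$, which is harmless when $\epsilon$ is small in terms of $\alpha,\rho,\Delta,h$.
\end{Remark}

\subsection{The converse part of Theorem \ref{th:dich}}
Let $g$ be nonlinear, and let $e_i$ denote a unit vector. If $g(u)=g(u')$ always implied $g(u+e_i)=g(u'+e_i)$, the partition into level sets would be translation invariant, and $g$ would be linear. So, after permuting coordinates, there are $u,u'$ with $g(u)=g(u')$ and $g(u+e_1)\ne g(u'+e_1)$. Exchanging $u$ and $u'$ if necessary, we may assume that
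\begin{align}\label{omega}
\omega:=g(u+e_1)\notin\{g(u'),\,g(u'+e_1)\}.
\end{align}

Let $x$ be uniform, so that $r=N-s$. Lemma \ref{lem:diff} gives $t\le r+\ell$. It therefore suffices to show that $t(r+1)>\epsilon^2s$ for a constant $\epsilon>0$. Assume the contrary. Implied constants below depend only on $\ell$.

Write $A_i,D_i$ for the user of position $i$, and $A_I,D_I$ for the user of the tuple $I=(i_1,\ldots,i_\ell)$. Let $C_I=A_I\cup A_{i_1}\cup\cdots\cup A_{i_\ell}$ and $p=(\ell+1)t/(\epsilon s)$. Let $Z$ be the set of nodes that belong to $C_I$ with probability greater than $p$ when $I$ is uniform. Then $|Z|\le\epsilon s$. We have three estimates for uniform $I$.
\begin{enumerate}
\item By Lemma \ref{lem:indep}, $\E\,\eta(C_I)^2\le pr=O(\epsilon)$.
\item By the chain rule as in Lemma \ref{lem:indep}, the mean of $\ell-H(x_I\mid Y_Z)$ is at most $\ell|Z|/s=O(\epsilon)$.
\item A node outside $Z$ lies in at most $ps$ of the sets $A_i$. So $V=A_{i_1}\setminus Z$ meets $A_{i_2}\cup\cdots\cup A_{i_\ell}$ with probability at most $2\ell tp=O(\epsilon)$.
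\end{enumerate}
For small $\epsilon$, Markov's inequality provides a tuple $I$ for which the first two quantities are $O(\epsilon)$ and $V$ is disjoint from $A_{i_2},\ldots,A_{i_\ell}$. Fix this tuple.

Obtain $Y'$ from $Y$ by replacing the nodes in $V$ with fresh uniform bits, and let $X'=(D_i(Y'))_{i\in I}$. The last $\ell-1$ coordinates of $X'$ agree with those of $x_I$. Given $Y$, the first coordinate has mean $\E_Q[D_{i_1}\mid Y_Z]$. By the first two estimates and Pinsker's inequality, this mean differs from $1/2$ by $O(\sqrt\epsilon)$ on average.

The replacement preserves $Q$. Hence on $C_I\cup Z$ the distribution of $Y'$ is within $2\eta(C_I)$ of $P$ in total variation, and $D_I(Y')=g(X')$ except with probability $O(\sqrt\epsilon)$. By \eqref{omega},
\begin{align*}
\Pr[D_I(Y')=\omega\mid x_I=u]&\ge1/2-O(\sqrt\epsilon),\\
\Pr[D_I(Y')=\omega\mid x_I=u']&=O(\sqrt\epsilon).
\end{align*}
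But user $I$ can compute $D_I(Y')$ from its shares and fresh randomness, and its secret is the same in both cases. Privacy makes the two probabilities equal. This is a contradiction for small $\epsilon$.

\section{The Achievability Proof}
We first recall garbling. We then show how short tags give a user the garbled form of any input positions, and build the DMUSS schemes from this. Sums of bits are over $\F_2$.

\subsection{Garbling}
A \emph{garbling of size $L$} of a function $f$ on $\{0,1\}^n$ consists of indices $j_1,\ldots,j_L\in[n]$ and jointly distributed random bits $(a_l,b_l)_{l\in[L]}$ with the following property. For each input $v$, the string
\begin{align}\label{garbled}
(a_l+b_lv_{j_l})_{l\in[L]}
\end{align}
determines $f(v)$, and its distribution depends only on $f(v)$. The next lemma is standard \cite{fkn,aik}.

\begin{Lemma}\label{lem:garble}
If the output bits of $f$ are polynomials of degree at most $d$ with $\phi$ monomials in total, then $f$ has a garbling of size $O_d(\phi)$.
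\end{Lemma}
\begin{IEEEproof}
Treat the output bits independently. We recursively encode $a+bf$, where $a,b$ depend on earlier random bits, starting from $a=0$ and $b=1$. Let $R,R_1,R_2,R_3$ be fresh uniform bits. If $f=f_1+f_2$, encode $R+bf_1$ and $a+R+bf_2$. If $f=f_1f_2$, encode
\begin{align*}
R_1+bf_1,\qquad R_2+f_2,\qquad R_3+bR_2f_1,\qquad a+R_3+R_1R_2+R_1f_2.
\end{align*}
The product of the first two values plus the last two equals $a+bf$. In both cases all values but the last are jointly uniform, and the last is determined by them and $a+bf$. The recursion ends at variables and constants.
\end{IEEEproof}

\subsection{Serving one user}
Let $z$ be a binary array with rows $z_1,\ldots,z_G\in\F_2^B$. Let $\tau_1,\ldots,\tau_\lambda$ be bit strings, called tables, of total length $m$. A \emph{term} is an expression
\begin{align}\label{term}
z_{p,i}+\tau_1[o_1]+\cdots+\tau_\lambda[o_\lambda].
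\end{align}
We always adjoin a zero row to $z$, a zero entry to each table, and the table $(0,1)$. Then any summand may be omitted and public constants are terms. This changes our bounds only by constant factors. With one table $(0,w)$ for each bit $w$ of a string, every linear function of that string is a term. A \emph{request} is a list of $n$ terms, specified by their positions.

\begin{Lemma}\label{lem:one}
Let $f$ be a function on $\{0,1\}^n$ with a garbling of size $L$. There is a randomized encoding of $(z,\tau)$ into $L(G+2B+m)$ nodes, and for each request a fixed set of $L(B+\lambda+1)$ of these nodes, such that:
\begin{enumerate}
\item these nodes and the rows of $z$ in the request determine the value of $f$ on the requested terms;
\item their distribution depends on $(z,\tau)$ only through these rows and this value;
\item for any collection of requests, the joint distribution of their nodes depends only on $\tau$ and the rows in the requests.
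\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Sample the garbling. Independently for each $l\in[L]$, choose a uniform $u\in\F_2^B$, and bits $\xi_0,\ldots,\xi_\lambda$ that are uniform subject to $\sum_h\xi_h=a_l$. Store
\begin{align*}
&u_i\ \text{ and }\ u_i+b_l&&\text{for each column }i,\\
&\text{the tag }\langle u,z_p\rangle+\xi_0&&\text{for each row }p,\\
&\xi_h+b_l\tau_h[o]&&\text{for each table }h\text{ and position }o.
\end{align*}
Suppose that input $v_{j_l}$ of the request is the term \eqref{term}. The user reads $u_i+b_l$ and all $u_{i'}$ with $i'\ne i$, which form the vector $u'=u+b_le_i$. It also reads the tag of row $p$ and the node at position $o_h$ of each table. Then
\begin{align}\label{decode}
\langle u',z_p\rangle+\big(\langle u,z_p\rangle+\xi_0\big)+\sum_{h=1}^\lambda\big(\xi_h+b_l\tau_h[o_h]\big)=a_l+b_lv_{j_l}.
\end{align}
So the user obtains \eqref{garbled}, which proves the first claim.

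Fix $z$, $\tau$ and the garbling. The vector $u'$ and the $\lambda$ table nodes are jointly uniform, independently for different $l$. By \eqref{decode}, the tag is determined by them, $z_p$ and the garbled bit. Thus the nodes read can be simulated from the requested rows and \eqref{garbled}, which proves the second claim. The third holds because a row of $z$ enters only its own tags.
\end{IEEEproof}

\subsection{DMUSS scheme under perfect privacy}\label{sec:scheme}
We prove the first part of Theorem \ref{th:ach}. Label the values of each $g_k$ by distinct $\ell$-bit strings, and let $\pi_k$ be the resulting truth table. Then $W_k=U(\pi_k,x_{I_k})$, where
\begin{align}\label{universal}
U(\pi,v)=\sum_{w\in\{0,1\}^\ell}\pi(w)\prod_{i=1}^\ell(v_i+w_i+1).
\end{align}
By Lemma \ref{lem:garble}, $U$ has a garbling of size $L=O_\ell(1)$.

\subsubsection{The key}
Append zeros to $x$ and arrange it in $G=\lceil s/B\rceil$ rows of length $B$. We construct a random $G\times B$ array $\kappa$ in which any $\ell$ or fewer distinct rows are jointly uniform. Each entry will be a sum of entries of $\lambda=O_\ell(B)$ tables, one from each table, and the tables will have total length $m=O_\ell(s/B)$.

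If $2^B\ge G$, let the rows be the values of a uniform polynomial of degree less than $\ell$ over $\F_{2^B}$ at $G$ distinct points. Every entry is a linear function of the $\ell B$ bits of the coefficients. We use one table for each of these bits, and $B\le s/B$ gives the bound on $m$.

If $2^B<G$, take the least prime $q\ge\max\{\ell,\sqrt G\}$, and assign distinct pairs $(a,b)\in\F_q^2$ to the rows. Take $\ell$ tables, each consisting of $q$ independent uniform blocks of $B$ bits. Row $(a,b)$ is the sum over $h\in[\ell]$ of block $ah+b$ of table $h$. Two distinct rows share at most one block. Among at most $\ell$ rows, each therefore has a block of its own, so they are jointly uniform. Here $m=\ell qB=O_\ell(\sqrt G\log G)=O_\ell(s/B)$.

\subsubsection{Placement and retrieval}
The master node stores $z=x+\kappa$, together with the encoding of Lemma \ref{lem:one} for $f=U$, the array $z$ and the key tables. The tables themselves are not stored. Each bit of $x=z+\kappa$ is a term, and so is each bit of the public string $\pi_k$. User $k$ reads the at most $\ell$ rows of $z$ that meet $I_k$, and the nodes of the request $(\pi_k,x_{I_k})$. It recovers $W_k$ by Lemma \ref{lem:one}. The storage and the access sets satisfy
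\begin{align*}
N&\le GB+O\big(L(G+B+m)\big)=s+O_\ell(s/B),\\
|A_k|&\le\ell B+O\big(L(B+\lambda)\big)=O_\ell(B).
\end{align*}

\subsubsection{The privacy condition}
The rows of $z$ read by user $k$ are uniform for every $x$. Given $x$ and the key tables, the distribution of its other nodes depends only on these rows and $W_k$. Hence the distribution of $Y_{A_k}$ depends only on $W_k$.

\begin{Remark}\normalfont
The construction also allows $\ell$ to grow. Replace $U$ by the function $(k,v)\mapsto g_k(v)$ of $\ell+\lceil\log K\rceil$ bits. If this function has a garbling of size $L$, then $B=\lceil\sqrt s\rceil$ gives $N\le s+O(L\ell\sqrt s)$. A private simultaneous messages protocol with one input bit per party is a garbling, and \cite{psm} gives such protocols with communication $2^{O(\log^2n)}$ for Boolean functions of $n$ bits. For binary secrets this yields $N\le s+s^{1/2+o(1)}$ whenever $\ell+\log K\le2^{o(\sqrt{\log s})}$, with the correctness and privacy guarantees of those protocols. Our theorems do not rely on \cite{psm}.
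\end{Remark}

\subsection{DMUSS scheme with colluding users}
We prove the second part of Theorem \ref{th:ach}. The array $z$ is still stored once. As in \cite{gvw}, we use many independent copies of the one-user encoding, each applied to Shamir shares.

Users with the same $(I_k,\pi_k)$ receive the same access set. We may thus assume that $T\le K\le2^{\ell2^\ell}s^\ell$. Put $\delta=\lceil\log(K+1)\rceil$ and $d=T^2\delta$. Let $q$ be the least power of two above $\ell d$, and index the copies by $\F_q^2$. Give the users distinct polynomials over $\F_q$ of degree at most $\delta$. Each user reads from the $q$ copies on the graph of its polynomial. In a coalition of at most $T$ users, at most $d$ copies are then used by more than one member.

Let $\F=\F_{2^e}$ be the smallest binary field with more than $\max\{q^2,K\}$ elements, so that $e=O_\ell(\log s)$. Identify the copies with distinct nonzero elements of $\F$, and assign distinct elements $\zeta_k\in\F$ to the users.

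Take $B=\lceil\sqrt s\rceil$. Generate $\kappa$ from a uniform polynomial of degree less than $T\ell$ over $\F_{2^B}$, so that any $T\ell$ or fewer rows are jointly uniform. Store $z=x+\kappa$. Make each of the $T\ell B$ coefficient bits the constant term of an otherwise uniform polynomial over $\F$ of degree at most $d$, independently. Call these the sharing polynomials. For each position $i$ of $x$, a fixed sum of them is a polynomial $\kappa_i(X)$ with $\kappa_i(0)=\kappa_i$.

Let $\mu^{(0)},\ldots,\mu^{(T-1)}\in\F[X]^\ell$ be independent and uniform among vectors of degree at most $\ell d$ that vanish at zero. Evaluating \eqref{universal} over $\F[X]$, define
\begin{align*}
\mu_k=\sum_{a=0}^{T-1}\zeta_k^a\mu^{(a)},\qquad
F_k(X)=U\big(\pi_k,(z_i+\kappa_i(X))_{i\in I_k}\big)+\mu_k(X),
\end{align*}
where $z_i$ now denotes the entry of $z$ at position $i$. Then $\deg F_k\le\ell d<q$ and $F_k(0)=W_k$.

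The \emph{state} of copy $j$ consists of the values at $j$ of the sharing polynomials and of the $\mu^{(a)}$. It has $O_\ell(eTB)$ bits, and we use one table for each. The bits of $\pi_k$, of $z_i+\kappa_i(j)$ and of $\mu_k(j)$ are terms. The value $F_k(j)$ is a fixed function of these $O_\ell(e)$ bits, of degree at most $\ell+1$ over $\F_2$. By Lemma \ref{lem:garble} it has a garbling of size $O_\ell(e^{\ell+2})$. Copy $j$ is the encoding of Lemma \ref{lem:one} for this function, with fresh randomness.

User $k$ reads its rows of $z$, obtains $F_k(j)$ from each of its $q$ copies, and interpolates. The storage is $s+O_\ell(q^2e^{\ell+3}TB)$. Since $q=O_\ell(T^2\log s)$, this is the claimed bound.

For privacy, fix a coalition $S$, and let $J$ be the set of copies used by at least two members. By Lemma \ref{lem:one}, the coalition's view can be simulated from its rows of $z$, the states of the copies in $J$, and $(F_k)_{k\in S}$. Since $|J|\le d$, the states on $J$ are independent of the coefficient bits. The rows and these states therefore have a joint distribution that does not depend on $x$.

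Now condition on all the sharing polynomials and on the states on $J$. By the Vandermonde property, the vectors $\mu_k$, $k\in S$, are independent and uniform subject to their values on $J\cup\{0\}$. The same then holds for the $F_k$. Their values on $J$ are determined by the rows and the states, and $F_k(0)=W_k$. So the distribution of the view depends only on $W_S$. This completes the proof of Theorem \ref{th:ach}.

\subsection{The achievability part of Theorem \ref{th:dich}}
For nonlinear $g$, apply Theorem \ref{th:ach} to the representation $x$ itself. If $g$ is linear, relabel its values so that it is a linear map $\Lambda$. Take $\ell$-wise independent uniform bits $\kappa_1,\ldots,\kappa_s$ that are linear in a seed of $O_\ell(\log s)$ bits. For example, take one coordinate of the values of a uniform polynomial of degree less than $\ell$ over $\F_{2^{\lceil\log s\rceil}}$.

Store $z=x+\kappa$. Apply Lemma \ref{lem:one} to the identity function on $\ell$ bits, with one table for each seed bit and with an array consisting of a single zero. This takes $O_\ell(\log s)$ nodes. User $I$ reads $z_I$ and requests $\Lambda\kappa_I$, padded with zeros. Its view can be simulated from the uniform string $z_I$ and from $\Lambda\kappa_I=\Lambda z_I+\Lambda x_I$. It therefore learns exactly $\Lambda x_I$. User $i$ likewise reads $z_i$ and requests $\kappa_i$.

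\section{Stationary Sources}
We now compare our results with \cite{ctv26}. Let $(W_k)$ be a stationary source over $\Sigma$ with entropy rate $\mathsf H$. Consider perfectly private schemes, with access sets of size at most $t$, for sets $\mathcal W_K\subseteq\Sigma^K$ whose probability tends to one. Let $R(t)$ be the infimum of $\limsup N/K$ over such schemes.

\begin{Corollary}\label{cor:stat}
If the source is ergodic, then $R(t)\to\mathsf H$ as $t\to\infty$. If it is binary with $\mathsf H>0$ and $\Cov(W_1,W_2)\ne0$, then $R(t)\ge\mathsf H+c/t^3$ for some $c>0$ and all $t$.
\end{Corollary}
\begin{IEEEproof}
After conditioning on $\mathcal W_K$, the entropy is at least $K\mathsf H-o(K)$, and all covariances change uniformly by $o(1)$. This gives $R(t)\ge\mathsf H$. The second claim follows from \eqref{conv1}, applied to the path.

For the first claim we give a local representation, by the familiar method of storing atypical blocks separately (cf.\ \cite{mcw}). Fix $\epsilon\in(0,1)$ and $\delta=\epsilon^2/30$. Assign to each of $m$ blocks three independent uniform choices among $n=\lceil\epsilon m\rceil$ slots. Hall's condition fails for some set of at most $\delta m$ blocks with probability at most
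\begin{align*}
\sum_{1\le j\le\delta m}\binom mj\binom nj(j/n)^{3j}\le\sum_{j\ge1}(8\delta/\epsilon^2)^j<1.
\end{align*}
Fix an assignment in which any $\delta m$ or fewer blocks can be matched to distinct slots.

For large $b$, some set of at most $2^{b(\mathsf H+\epsilon)}$ words of length $b$ has probability greater than $1-\delta$. Call these words typical, and let $m=\lfloor K/b\rfloor-1$. By the ergodic theorem and averaging over offsets, with probability tending to one there is an offset in $\{0,\ldots,b-1\}$ after which at most $\delta m$ of the next $m$ blocks are atypical.

Store the offset and the $O(b)$ symbols outside the blocks. Store each atypical block in its matched slot. For every block, store a record of at most $b(\mathsf H+\epsilon)+3$ bits that names either a typical word or one of its three slots. Each $W_k$ is determined by the offset, the outside symbols, and the records and slots of two fixed blocks. This representation has locality independent of $K$ and rate $\mathsf H+O(\epsilon+1/b)$. Now apply Theorem \ref{th:ach} with $B$ a large constant.
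\end{IEEEproof}

The first claim recovers the rate theorem of \cite{ctv26} as a special case of Theorem \ref{th:ach}, with access sets of constant size. The second shows that privacy changes the tradeoff between rate and locality. Let the $x_i$ be independent uniform bits, and consider
\begin{align*}
\ldots,\ x_1,\ x_1x_2,\ x_2,\ x_2x_3,\ x_3,\ \ldots
\end{align*}
with a uniformly random phase. This source is stationary, with $\mathsf H=1/2$ and $\Cov(W_1,W_2)=7/64$. Without privacy, storing the phase and the $x_i$ gives rate exactly $1/2$ with at most four bits read per symbol. With privacy no constant number of bits attains this rate, and $R(t)-1/2$ lies between $\Omega(t^{-3})$ and $O(t^{-1})$ as $t\to\infty$.

\section{Conclusions}
For secrets with a representation of length $s$ and constant locality, perfect privacy costs $\Theta(\sqrt s)$ bits in the worst case. With access sets of size at most $t\ge c_\ell$, it costs $\Theta(s/t+\sqrt s)$. The lower bound holds because correlated users must have similar decoder profiles unless the shares are dependent. A constant number of tags per row supplies enough dependence.

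Two gaps remain. For the secrets $x_i$ and $x_ix_{i+1}$ on a path, we only locate the redundancy between $\Omega(K^{1/4})$ and $O(K^{1/2})$. With $T$ colluding users, in the setting of Corollary \ref{cor:law}, the redundancy is $K^{1/2+o(1)}$ when $T=K^{o(1)}$, but we have not determined its dependence on $T$.

\end{document}
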